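\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\def\ceN{c_e^{(N)}}
\def\oeN{o_e^{(N)}}
\def\ReN{R_e^{(N)}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\ee{\mathrm{e}}
\def\err{\mathrm{err}}

\title{A short proof of the phase transition for Count-Min sketch with conservative updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count-Min sketch estimates the multiplicities of keys in a stream from a small array of shared counters. Fusy and Kucherov proved that, with \textit{conservative updates} and uniformly distributed keys, the relative error of a typical key vanishes whenever the number of keys per counter is below the peelability threshold of random $k$-uniform hypergraphs. Here we give a short proof of this theorem. The counters are analysed through one deterministic inequality, valid for every hypergraph and every input, and the theorem follows by taking expectations. The proof treats all $k\geq 2$ together, and shows that the error is $O(1/\sqrt{N})$ in probability when keys occur $N$ times on average. By a separate argument, we also show that above the threshold the average error on balanced inputs is bounded away from zero, as Fusy and Kucherov proved for $k=2$ and conjectured for every $k$.
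\end{abstract}

\section{Introduction}
\textit{Count-Min sketch}~\cite{CM}, like the closely related \textit{Spectral Bloom filter}~\cite{CoMa}, counts the occurrences of keys in a stream without storing the keys. Each key is hashed to $k$ counters of an array, and the smallest of them serves as an estimate of its count. Since counters are shared, the estimate may be too large. The \textit{conservative update} rule of Estan and Varghese~\cite{EV} reduces this error by raising only those counters of the incoming key that currently hold its estimate. The counters then interact, which makes the rule hard to analyse.

Bianchi et al.~\cite{BDLS} studied a fluid approximation of the rule when a fresh random set of counters is selected at each step, and Ben Mazziane and Marfoq~\cite{BM} obtained Markov chain bounds in the same setting. Einziger and Friedman~\cite{EF} modelled the sketch by a stack of Bloom filters. Ben Mazziane, Alouf and Neglia~\cite{BAN} bounded the error in terms of the key probabilities.

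The work closest to ours is by Fusy and Kucherov~\cite{FK}, who discovered the role of \textit{peelability}. Their main theorem says that, for uniformly distributed keys, the relative error of a random key is $o(1)$ below the peelability threshold (the \textit{subcritical regime}). Their proof is local. It carries sub-Gaussian tail bounds through an induction on a fixed tree, which settles $k=2$. For $k\geq 3$, it repeats the induction on hypergraphs in which some counters are infinite, extracts such a hypergraph around a given vertex, bounds its size, and compares the two processes by monotonicity. The extension to mixed edge sizes in~\cite{FK2} relies on the same argument, and we know of no other proof.

In this paper, we replace the localisation by a double counting. Every peeled edge is responsible for its own fluctuations and inherits errors through a single vertex, the one at which it is peeled. Different edges are peeled at different vertices, so \textit{an edge passes its error on to at most $k$ others}, however large the degrees are. We can therefore bound the sum of the errors over the whole hypergraph directly. Tail bounds, infinite counters, the extraction of a bounded sub-hypergraph, the comparison of processes and the distinction between $k=2$ and $k\geq3$ all become unnecessary.

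Three ingredients are retained from~\cite{FK}. The first is to look back to a suitable last time, as in their Lemma~3; our inequality~\eqref{eq:local} is a variant of that lemma, in the spirit of Lindley's recursion for queues~\cite{Lin}. The second is Doob's inequality. The third is the classical fact, which they quote from Molloy~\cite{Mol}, that a bounded number of peeling rounds removes most of a subcritical hypergraph. We include its standard proof.

Sections~\ref{sec:cu} and~\ref{sec:hash} recall the algorithm and its hypergraph formulation, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} contains the entire proof of the main theorem. In addition, Section~\ref{sec:super}, which is independent of it, treats the \textit{supercritical regime} for all $k$.

\section{Conservative update}\label{sec:cu}
The sketch consists of counters $A[1],\ldots,A[n]$, all starting at $0$, and of hash functions $h_1,\ldots,h_k$ with values in $[1..n]$. The estimate for a key $p$ is $\min_i A[h_i(p)]$. When $p$ arrives, each of its counters that equals this minimum goes up by $1$, and nothing else changes. Every occurrence of $p$ thus raises its estimate by exactly $1$, and errors arise when other keys raise it too.

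\section{Hash hypergraphs and peeling}\label{sec:hash}
Following~\cite{FK}, we view the $n$ counters as the vertices, and the $m$ distinct keys as the edges, of a $k$-uniform hypergraph $H=(V,E)$. Hashing is modelled by the random hypergraph $H^k_{n,m}$, whose edges are $m$ distinct $k$-subsets of $[1..n]$ chosen uniformly. We write $H^k_{n,\lambda n}$ when $m=\lfloor\lambda n\rfloor$, and \textit{w.h.p.} for ``with probability tending to $1$''.

An input is a sequence of edges, one being \emph{drawn} at each step, and the resulting evolution of the counters is the \emph{CU-process}. After $t$ steps, let $c_v(t)$ be the counter of the vertex $v$, let $c_e(t)=\min_{v\in e}c_v(t)$, and let $o_e(t)$ be the number of draws of the edge $e$. The update rule gives $c_e(t)\geq o_e(t)$, and
\begin{equation}\label{eq:rule}
\text{if $f$ is drawn at step $s$ and increments $c_v$, then } c_v(s)=c_f(s).
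\end{equation}

\emph{Peeling} proceeds in rounds. Set $E_0=E$, and obtain $E_{i+1}$ from $E_i$ by removing every edge having a vertex that lies in no other edge of $E_i$. The hypergraph is \emph{peelable} if some $E_i$ is empty or, equivalently, if every nonempty set of edges covers some vertex exactly once. Put
\begin{equation}\label{eq:threshold}
\lambda_k=\inf_{x>0}\frac{x}{k(1-\ee^{-x})^{k-1}}.
\end{equation}
Then $\lambda_2=1/2$. For $k\geq3$, $\lambda_k$ is the \emph{peelability threshold}: $H^k_{n,\lambda n}$ is w.h.p.\ peelable if $\lambda<\lambda_k$, and w.h.p.\ not peelable if $\lambda>\lambda_k$ (see~\cite{Mol}, or~\cite[Eq.~(2.1)]{JMT} for this normalisation). This result serves only to identify~\eqref{eq:threshold} with the constant of~\cite{FK}. Our proofs work directly with the formula.

\section{Main results}\label{sec:main}
Inputs have length $Nm$, for an integer $N\geq1$, and follow one of the two models of~\cite{FK}. In the \emph{$N$-uniform model}, the draws are independent and uniform in $E$. In the \emph{$N$-balanced model}, the input is a uniformly shuffled list containing each edge $N$ times. Write $\ceN=c_e(Nm)$ and $\oeN=o_e(Nm)$. The \emph{relative error} of $e$ and the \emph{average error} are
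\[
\ReN=\frac{\ceN-\oeN}{\oeN},\qquad \err_N(H)=\frac1{Nm}\sum_{e\in E}\big(\ceN-\oeN\big),
\]
with $\ReN=\infty$ if $\oeN=0$. The average weights the keys by their frequencies, so in the $N$-balanced model it is the plain mean of the $\ReN$.

The following is the main theorem of Fusy and Kucherov~\cite[Theorem~2]{FK}, with a rate added.

\begin{theorem}[subcritical regime]\label{theo:sub}
Fix $k\geq2$ and $0<\lambda<\lambda_k$, and let $e$ be a uniformly chosen edge of $H^k_{n,\lambda n}$. In both input models, for every $\epsilon>0$ there are constants $C$ and $M$ such that
\[
\PP\big(\ReN\leq C/\sqrt N\big)\geq 1-\epsilon\qquad\text{for all } n,N\geq M.
\]
In particular, $\ReN=o(1)$ w.h.p.\ when $n$ and $N$ tend to infinity, at arbitrary relative speeds.\footnote{Once $M$ is increased to at least $(C/\epsilon)^2$, we have $\PP(\ReN\leq\epsilon)\geq1-\epsilon$ for all $n,N\geq M$. This is the formulation of~\cite{FK}.}
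\end{theorem}

The proof also shows that the average error vanishes (Remark~\ref{rk:avg}), which was expected but not proved in~\cite{FK}. The next statement gives the other side of the transition.

\begin{theorem}[supercritical regime]\label{theo:super}
Fix $k\geq2$ and $\lambda>\lambda_k$. There is $\delta>0$ such that, w.h.p.\ as $n\to\infty$, the hypergraph $H=H^k_{n,\lambda n}$ satisfies $\err_N(H)\geq\delta$ for every $N\geq1$ and every input containing each edge $N$ times.
\end{theorem}

For $k=2$, this contains~\cite[Theorem~3]{FK}. As noted there, the argument of~\cite{FK} extends to $k=3$ only for $\lambda$ above approximately $0.94$, whereas $\lambda_3\approx0.818$, and the full range was left as a conjecture.

\section{Proof of the main theorem}\label{sec:proof}
We first bound the total error of the edges removed in the first $L$ rounds of peeling, in an arbitrary hypergraph. We then recall why, for $\lambda<\lambda_k$ and $L$ a large constant, these are almost all the edges. Markov's inequality finishes the proof.

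\subsection{CU-process on an arbitrary hypergraph}
Fix a $k$-uniform hypergraph $H=(V,E)$ with $m$ edges. We compare estimates and true counts with the ideal count $t/m$, through the \emph{advance} and the \emph{discrepancy} of an edge:
\[
a_e=\max_{0\leq t\leq Nm}\big(c_e(t)-t/m\big),\qquad d_e=\max_{0\leq t\leq Nm}\big|o_e(t)-t/m\big|.
\]
Taking $t=0$ shows that $a_e\geq0$.

\begin{lemma}\label{lem:det}
For every input and every $L\geq0$, we have $\displaystyle\sum_{e\in E\setminus E_L}a_e\leq 2k^L\sum_{e\in E}d_e$.
\end{lemma}
\begin{proof}
Consider an edge $e$, a vertex $v\in e$ and a time $t$. Let $s\leq t$ be the last step at which an edge $f\neq e$ incremented $c_v$, so that $c_v(s)-s/m\leq a_f$ by~\eqref{eq:rule}. If there is no such step, let $s=0$, so that $c_v(s)-s/m=0$. In the steps $s+1,\ldots,t$, only $e$ increments $c_v$. Hence
\[
c_e(t)\leq c_v(t)\leq c_v(s)+o_e(t)-o_e(s)\leq c_v(s)+(t-s)/m+2d_e.
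\]
Subtracting $t/m$ and maximising over $t$, we get
\begin{equation}\label{eq:local}
a_e\leq 2d_e+\sum_{f\ni v,\ f\neq e}a_f\qquad\text{for every } v\in e.
\end{equation}

For $e\in E_i\setminus E_{i+1}$, choose a vertex $v_e\in e$ lying in no other edge of $E_i$. All other edges through $v_e$ are removed in strictly earlier rounds than $e$, so the vertices $v_e$ are pairwise distinct. Now sum~\eqref{eq:local} over $e\in E\setminus E_L$, with $v=v_e$. An edge $f$ appearing on the right belongs to $E\setminus E_{L-1}$, and it appears at most once for each of its $k$ vertices. Thus $S_L=\sum_{e\in E\setminus E_L}a_e$ satisfies
\[
S_0=0,\qquad S_L\leq 2\sum_{e\in E}d_e+kS_{L-1},
\]
and the lemma follows from $1+k+\cdots+k^{L-1}\leq k^L$.
\end{proof}

\begin{lemma}\label{lem:disc}
In both input models, $\EE\,d_e\leq3\sqrt N$ for every edge $e$.
\end{lemma}
\begin{proof}
In the $N$-uniform model, $X_t=o_e(t)-t/m$ is a martingale with $\EE X_{Nm}^2\leq N$. Doob's inequality $\EE\max_tX_t^2\leq4\,\EE X_{Nm}^2$ gives $\EE\,d_e\leq2\sqrt N$.

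Now take the set of steps at which $e$ is drawn, and bring its size to $N$ by adding or deleting $|X_{Nm}|$ uniformly chosen steps. By symmetry, the result is a uniform $N$-subset of $[1..Nm]$, which is the law of the positions of $e$ in the $N$-balanced model. This operation changes $d_e$ by at most $|X_{Nm}|$, whose mean is at most $\sqrt N$.
\end{proof}

Since $\ceN\leq N+a_e$ and $\EE\,\oeN=N$, the two lemmas give, for every $H$ and in both models,
\begin{equation}\label{eq:key}
\frac1m\sum_{e\in E\setminus E_L}\EE\big(\ceN-\oeN\big)\leq 6k^L\sqrt N.
\end{equation}

\subsection{Peeling a random hypergraph}
The next lemma does not involve counters. Both the statement and the argument are classical~\cite{Mol,JMT}.

\begin{lemma}\label{lem:rounds}
Let $k\geq2$ and $0<\lambda<\lambda_k$, and let $e$ be a uniformly chosen edge of $H^k_{n,\lambda n}$. Then $\lim_{L\to\infty}\limsup_{n\to\infty}\PP(e\in E_L)=0$.
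\end{lemma}
\begin{proof}
Grow a random hypertree from a root edge, of generation $0$, as follows: every edge has $k-1$ \emph{lower} vertices, each of which carries an independent $\mathrm{Poisson}(k\lambda)$ number of child edges. Call every edge \emph{$0$-supported}, and call an edge \emph{$(i+1)$-supported} if each of its lower vertices carries an $i$-supported child. The probability $p_i$ that the root is $i$-supported satisfies
\[
p_0=1,\qquad p_{i+1}=(1-\ee^{-k\lambda p_i})^{k-1}.
\]
The right side is increasing in $p_i$, so the sequence decreases to a fixed point $p$. If $p$ were positive, taking $x=k\lambda p$ in~\eqref{eq:threshold} would give $\lambda_k\leq\lambda$. Hence $p_i\to0$.

Fix $L$ and explore $L$ generations of $H^k_{n,\lambda n}$, breadth first from $e$. The lower vertices of $e$ are its $k-1$ smallest ones. The children at a lower vertex $v$ are the unseen edges through $v$, and their lower vertices are those other than $v$. Abort if these vertices are not all new and distinct. Given any history of bounded size, the $m-O(1)$ unseen edges form a uniform sample of the $k$-sets, other than $e$, that avoid the vertices already processed. A fraction $(1+o(1))k/n$ of these sets contain the next vertex $v$. So the number of children at $v$, which is hypergeometric, tends in law to $\mathrm{Poisson}(k\lambda)$, and we abort at $v$ with probability $o(1)$. Each possible shape of the hypertree up to generation $L$ is therefore obtained with asymptotically the right probability. As these probabilities sum to $1$, the convergence holds in total variation.

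Finally, each vertex of an edge of $E_{i+1}$ lies in another edge of $E_i$. If the exploration is not aborted, it follows by induction on $i$ that every edge of generation $L-i$ belonging to $E_i$ is $i$-supported. Thus $\PP(e\in E_L)\leq p_L+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:sub}}
By Lemma~\ref{lem:rounds}, choose $L$ and $n_0$ such that $\PP(e\in E_L)\leq\epsilon/3$ for $n\geq n_0$. Then
\begin{align*}
\PP\big(\ReN>C/\sqrt N\big)
&\leq\PP(e\in E_L)+\PP\big(\oeN<N/2\big)+\PP\big(e\notin E_L,\ \ceN-\oeN>C\sqrt N/2\big)\\
&\leq\frac\epsilon3+\frac4N+\frac{12k^L}{C}.
\end{align*}
The second term is bounded by Chebyshev's inequality, as $\oeN$ has mean $N$ and variance at most $N$. The third is bounded by Markov's inequality and~\eqref{eq:key}, as $\ceN-\oeN\geq0$. It remains to take $C=36k^L/\epsilon$ and $M=\max(n_0,12/\epsilon)$.\hfill$\Box$

\begin{remark}\label{rk:avg}\normalfont
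The average error vanishes as well. Let $\nu_e$ be the number of other edges meeting $e$. The difference $\ceN-\oeN$ is at most the number of draws of these edges, so its mean given $H$ and $e$ is at most $N\nu_e$. In $H^k_{n,\lambda n}$, the variable $\nu_e$ is hypergeometric with mean at most $\mu=k^2\lambda$, whence $\EE\,\nu_e^2\leq\mu+\mu^2$. By~\eqref{eq:key} and the Cauchy--Schwarz inequality,
\[
\EE\,\err_N(H^k_{n,\lambda n})\leq 6k^L/\sqrt N+\sqrt{(\mu+\mu^2)\,\PP(e\in E_L)}\qquad\text{for every } L.
\]
For $\lambda<\lambda_k$, Lemma~\ref{lem:rounds} then shows that the left side tends to $0$ as $n,N\to\infty$.
\end{remark}

\section{Analysis for non-peelable hypergraphs}\label{sec:super}
This section proves Theorem~\ref{theo:super} and plays no part in Theorem~\ref{theo:sub}. Let $\rho(H)$ be the least number of edges whose deletion makes $H$ peelable (the size of a smallest edge \emph{stash}~\cite{MN}). We bound the error from below in terms of $\rho$, and then show that $\rho$ is linear in $n$ above the threshold.

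\subsection{A lower bound on the error}
We examine the counters one value at a time, a viewpoint also taken in~\cite{EF}.

\begin{lemma}\label{lem:lower}
For every input containing each of the $m$ edges of $H$ exactly $N$ times, $\err_N(H)\geq\rho(H)/m$.
\end{lemma}
\begin{proof}
Each estimate $c_e$ grows by unit increments and passes through every value $j\in[1..N]$. Let $P_j$ be the set of edges $e$ that are themselves drawn at the step where $c_e$ reaches $j$. Given a nonempty $F\subseteq P_j$, consider the last edge of $F$ to reach $j$. Just before it does so, one of its vertices has counter $j-1$, while all vertices of the other edges of $F$ have counter at least $j$. So $F$ covers that vertex exactly once. Hence $P_j$ is peelable, and $|E\setminus P_j|\geq\rho(H)$.

Now $\ceN-\oeN$ counts the increments of $c_e$ caused by other edges, and there is one for each $j$ with $e\notin P_j$. Summing over $e$ gives $\sum_e(\ceN-\oeN)\geq N\rho(H)$.
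\end{proof}

\subsection{Proof of Theorem~\ref{theo:super}}
We need an exponential form of the known non-peelability above $\lambda_k$. We derive it by the method of exponential clocks of Janson and Luczak~\cite{JL}.

\begin{lemma}\label{lem:exp}
For $k\geq2$ and $\lambda>\lambda_k$, there is $\gamma>0$ such that, for large $n$, $H^k_{n,\lambda n}$ is peelable with probability at most $\ee^{-\gamma n}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:threshold}, there is $x>0$ with $x<k\lambda y^{k-1}$, where $y=1-\ee^{-x}$. The inequality
\begin{equation}\label{eq:t}
\ee^{-t}\big(1-\exp(-k\lambda\ee^{-t})\big)>y^k
\end{equation}
then holds at $t=(k-1)\ln(1/y)$. By continuity, fix a slightly larger $t$ at which it still holds. Let $m=\lfloor\lambda n\rfloor$ and $j=\lfloor y^km\rfloor$.

Throw $km$ labelled balls independently and uniformly into $n$ bins, and split them into groups of $k$ by an independent uniform partition. The event $\mathcal S$ that the groups define $m$ distinct $k$-sets of bins has probability $(1-O(1/n))^m=\Omega(1)$. Given $\mathcal S$, these sets form $H^k_{n,m}$.

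To generate the partition, give each ball an independent exponential clock of rate $1$, and repeat the following until no ball remains. Open a group by removing the first ball that is alone in its bin among the remaining balls, or the first remaining ball if there is none. Complete the group with the next $k-1$ remaining balls whose clocks ring, removing each when it rings. By memorylessness, these partners are uniform among the remaining balls, so the partition is uniform and independent of the bins. Let $\tau$ be the time at which the number of remaining balls drops to $kj$. Call a ball \emph{heavy} if its clock, and that of another ball in its bin, both exceed $t$. Let $Z$ be the number of heavy balls.

Suppose that $\mathcal S$ holds and that the hypergraph is peelable. Then every group is opened by a ball alone in its bin. No heavy ball is removed by time $t$: the first one would have to open a group while another heavy ball is still in its bin. Therefore $\tau>t$ or $Z\leq kj$, and it suffices to show that both events have probability $\ee^{-\Omega(n)}$.

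The time $\tau$ is a sum of independent exponential variables, whose rates $r$ are the integers between $kj$ and $km$ not divisible by $k$. Hence $\EE\tau=\sum_r1/r\to(k-1)\ln(1/y)<t$. There are $O(n)$ rates, all of order $n$, so for small $\theta>0$,
\[
\ln\EE\,\ee^{\theta n\tau}=-\sum_r\ln(1-\theta n/r)\leq\theta n\,\EE\tau+O(\theta^2n).
\]
Markov's inequality, with a small fixed $\theta$, gives $\PP(\tau>t)\leq\ee^{-\Omega(n)}$.

Next, $\EE Z=km\,\ee^{-t}\big(1-(1-\ee^{-t}/n)^{km-1}\big)$ exceeds $kj$ by $\Omega(n)$, by~\eqref{eq:t}. Changing the bin and the clock of one of the $km$ independent balls changes $Z$ by at most $2$. The bounded differences inequality~\cite{McD} therefore gives $\PP(Z\leq\EE Z-u)\leq\exp(-u^2/(2km))$ for $u>0$, and so $\PP(Z\leq kj)\leq\ee^{-\Omega(n)}$.
\end{proof}

To conclude, fix $\lambda'\in(\lambda_k,\lambda)$, and let $\gamma$ be given by Lemma~\ref{lem:exp} for $\lambda'$. Choose $\delta>0$ so small that $(1-\delta)\lambda>\lambda'$ and $\binom{m}{\lfloor\delta m\rfloor}\leq\ee^{\gamma n/2}$ for large $n$. List the $m$ edges of $H=H^k_{n,\lambda n}$ in random order. If $\rho(H)\leq\delta m$, then deleting the edges at some $\lfloor\delta m\rfloor$ positions leaves a peelable hypergraph. For each fixed choice of positions, the first $\lfloor\lambda'n\rfloor$ remaining edges are distributed as $H^k_{n,\lambda'n}$. Since subsets of a peelable set of edges are peelable, the union bound gives $\PP(\rho(H)\leq\delta m)\leq\ee^{-\gamma n/2}$. Theorem~\ref{theo:super} now follows from Lemma~\ref{lem:lower}.\hfill$\Box$

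\section{Concluding remarks}
We derived each side of the phase transition from a deterministic property of conservative update. Edges that are peeled quickly accumulate little more error than the fluctuations of the input (Lemma~\ref{lem:det}). Conversely, the edges that reach a given value by their own draws always form a peelable hypergraph (Lemma~\ref{lem:lower}).

The bound~\eqref{eq:key} uses nothing about $H$ except that its edges have at most $k$ vertices. The conclusion of Theorem~\ref{theo:sub} therefore holds for any hashing scheme, with at most $k$ hash functions per key, that satisfies the conclusion of Lemma~\ref{lem:rounds}. No control of degrees or neighbourhood sizes is required. In the supercritical regime, our argument gives only a lower bound, and it does not determine the limiting value of the average error.

\end{document}
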